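# Internal stabilization of semilinear reaction-diffusion cascades with one actuated state: sharp asymptotics for the number of actuators under linear feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cascade of $m$ semilinear parabolic equations on an interval or a smooth bounded domain of $\mathbb R^p$, with arbitrary positive diffusion coefficients and nonzero cascade couplings. Finitely many internal actuators act on the first equation. The nonlinearity is unknown, triangular, possibly nonlocal, and $L^2$-Lipschitz with an arbitrary known constant $\ell\ge1$. Kitsos, Katz and Fridman stabilized three such equations on an interval when the nonlinearities of the unactuated equations vanish or are small. We remove this restriction: an explicit static linear feedback gives global exponential stability at any rate $\delta$. We also characterize the sequences of actuator spaces that make this possible for all $\ell$ and $\delta$. When the shape functions may be chosen freely, we prove that the least number of actuators for static linear feedback is asymptotic to $\mathcal C\delta^{p/2}/\log(\delta/\ell)$ as $\delta/\ell\to\infty$, with an explicit constant $\mathcal C$. Its order is $(\ell+\delta)^{p/2}/\log(2+\delta/\ell)$ whenever $\ell+\delta$ is large. The necessity statements use nonlocal rank-one perturbations of the first equation.

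## I. Introduction

Coupled reaction-diffusion equations describe interacting populations and chemical species. Often only one species can be acted upon, few devices are available, and the reaction terms are known only through bounds. One then needs a single feedback that works for all admissible reactions and uses as few actuators as possible.

In the scalar case, modal decomposition gives global stabilization for any linear growth bound if there are enough internal actuators [1]. Other explicit designs use finitely many determining parameters [2] or oblique projections [3], [4].

Less is known when some equations carry no control. The controllability theory surveyed in [5] produces controls that depend on the reaction terms. Explicit feedbacks for linear cascades of $m$ equations with distinct diffusions appear in [6], where the internal design uses one actuator per slow mode. The closest result to ours is Theorem 1 of Kitsos, Katz and Fridman [7]. It treats three equations on an interval, with an unknown Lipschitz term $f_1$ in the actuated equation and $f_2=f_3=0$. Sufficiently small $f_2,f_3$ are admitted by perturbation. The shape functions must satisfy an invertibility condition and a growth condition, and the design uses at least a constant times $\sqrt\delta$ actuators.

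We improve that theorem in three ways, under Assumptions 1–3 below.

1. Every equation may contain a triangular nonlinearity of arbitrary size. The number of equations and the space dimension are arbitrary.
2. The conditions on the shape functions are replaced by one that is necessary and sufficient for stabilization at all Lipschitz constants and rates.
3. We find the least number $N_*$ of actuators with which one static linear feedback handles the whole $L^2$-Lipschitz class. On $(0,L)$, with diffusion coefficients $d_i$, $\ell\ge1$ and $\delta/\ell\to\infty$,
$$N_*\sim\frac{2\sqrt2\,\log(1+\sqrt2)}{\pi}\,L\sum_{i=1}^m d_i^{-1/2}\;\frac{\sqrt\delta}{\log(\delta/\ell)} .$$

In this regime one actuator per slow mode is wasteful, and the nonlinearities in the unactuated equations cost nothing to leading order.

Several ingredients are borrowed. The diagonal scaling is the high-gain method [8], also used in [7]. Our condition on the shape functions is a variant of the Poincaré-type condition in [4]. Reflecting unstable poles is the classical minimum-energy design. The lower bound starts from the omitted-value argument for gain margins [9]. It then uses the principle that many clustered eigenvalues and few inputs force an ill-conditioned Gramian [10], [11]. We prove a determinant form of this principle and a construction that matches it, which together give the exact constant.

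Section II states the problem. Section III gives the feedback for general shape functions (Theorem 1). Section IV determines the number of actuators (Theorem 2, the main result). Section V treats an example, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean or induced matrix norm, and $\|\cdot\|$ is an $L^2$ or operator norm. The standard basis vectors are $e_i$. The $m\times m$ matrix $J$ has ones on its subdiagonal and zeros elsewhere. $\operatorname{Var}h$ is the total variation of $h$. Spaces are real and are complexified when resolvents are used. Positive constants $c,C$ depend only on the data $m,D,Q,A$ below, unless stated otherwise.

## II. Problem formulation

Let $\Omega\subset\mathbb R^p$ be a bounded domain, $H=L^2(\Omega)$ and $m\ge2$. Consider
$$\dot z=-DAz+Qz+f(t,z)+B\sum_{j=1}^Nb_ju_j(t),\qquad z(0)=z^0\in H^m. \tag{1}$$
Here $D=\operatorname{diag}\{d_1,\dots,d_m\}$ with $\underline d:=\min_i d_i>0$, $B=e_1$, and $b_j\in H$. The operator $A=-\Delta+c_0$, with homogeneous boundary conditions, acts on each component. The constant $c_0$ is at our disposal, since a change of $c_0$ can be absorbed in the diagonal of $Q$.

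**Assumption 1.** *$Q=Q_0+Q_1$, where $Q_1$ is upper triangular and $Q_0$ has only the subdiagonal entries $q_{i+1,i}$, all of which are nonzero.*

**Assumption 2.** *For a known $\ell\ge1$, the map $f$ belongs to the class $\mathcal F_\ell$ of continuous maps $[0,\infty)\times H^m\to H^m$ with $f(t,0)=0$ and*
$$\|f_i(t,z)-f_i(t,\bar z)\|^2\le\ell^2\sum_{j\ge i}\|z_j-\bar z_j\|^2,\qquad i=1,\dots,m. \tag{2}$$

**Assumption 3.** *$A$ is self-adjoint, with an orthonormal eigenbasis $(\varphi_n)$ and eigenvalues $1\le\lambda_1\le\lambda_2\le\cdots$. For some $c_\Omega>0$ and $\nu\in(0,1/2]$, the function $\mathcal N(\lambda)=\#\{n:\lambda_n\le\lambda\}$ satisfies*
$$|\mathcal N(\lambda)-c_\Omega\lambda^{p/2}|\le C(1+\lambda)^{p/2-\nu},\qquad\lambda\ge0. \tag{3}$$

Estimate (3) is Weyl's law with a remainder. It holds on $(0,L)$ for all separated boundary conditions, with $c_\Omega=L/\pi$. It also holds for the Dirichlet and Neumann problems on smooth bounded domains [12].

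For a bounded linear feedback $u=Kz$, system (1) has a unique global mild solution, which satisfies the usual energy identity.

**Problem 1.** *Given $\ell\ge1$ and $\delta>0$, find $N$, shape functions $b_1,\dots,b_N$ and a bounded linear map $K:H^m\to\mathbb R^N$ with the following property. For each $f\in\mathcal F_\ell$ there is $M$ such that all solutions with $u=Kz$ satisfy*
$$\|z(t)\|\le Me^{-\delta t}\|z^0\|,\qquad t\ge0. \tag{4}$$

We denote the least such $N$ by $N_*(\ell,\delta)$.

**Remark 1.** As in Assumption 2 of [7], the Lipschitz condition is imposed in $L^2$, so it covers both pointwise and nonlocal reactions. Our lower bounds use only the subclass $\mathcal F_\ell^\circ$ of maps
$$f(z)=\langle z,y\rangle Bv,\qquad y\in H^m,\quad v\in H,\quad\|y\|\,\|v\|\le\ell .$$
These maps have $f_2=\dots=f_m=0$. We write $N_\circ(\ell,\delta)$ for the least $N$ in Problem 1 with $\mathcal F_\ell^\circ$ in place of $\mathcal F_\ell$. Clearly $N_\circ\le N_*$.

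## III. Stabilization method

Put $U=\operatorname{span}\{b_j\}$ and $\bar q=\max_i|q_{i+1,i}|$. For $\gamma\ge\max\{\delta,\bar q\}$ define
$$\Theta=\operatorname{diag}\{\theta_i\},\qquad\theta_1=1,\qquad\theta_{i+1}=\gamma\theta_i/q_{i+1,i}.$$
Then $\Theta Q_0\Theta^{-1}=\gamma J$ and $1=|\theta_1|\le\dots\le|\theta_m|\le C\gamma^{m-1}$. We use control laws
$$\sum_jb_ju_j=\gamma\,\mathcal K\Theta z, \tag{5}$$
where $\mathcal K:H^m\to U$ is bounded and linear. In the time $\tau=\gamma t$, the state $w=e^{\delta t}\Theta z$ satisfies
$$w'=(\mathcal A_0+B\mathcal K)w+g,\qquad\mathcal A_0=\frac\delta\gamma I-\frac1\gamma DA+J, \tag{6}$$
with $g=\gamma^{-1}e^{\delta t}\Theta(Q_1z+f)$. Row $i$ of $Q_1z+f$ involves only the $z_j$ with $j\ge i$, for which $|\theta_j|\ge|\theta_i|$. Hence
$$\|g\|\le\frac{\bar\ell}{\gamma}\|w\|,\qquad\bar\ell:=\sqrt m\,(\ell+|Q_1|)\le C\ell. \tag{7}$$
Both of our designs rest on the following small-gain estimate.

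**Lemma 1.** *Let $\mathcal A=\mathcal A_0+B\mathcal K$ and $\Gamma\ge1$. Suppose that $(s-\mathcal A)^{-1}$ exists and has norm at most $\Gamma$ for $\operatorname{Re}s\ge0$, and that $2\Gamma\bar\ell\le\gamma$. Then (5) solves Problem 1, with $M\le C\Gamma(1+\|\mathcal K\|)^{3/2}\gamma^{m-1}$ for all $f\in\mathcal F_\ell$.*

*Proof.* Put $\omega=3+\|\mathcal K\|$, so that $\langle\mathcal Aw,w\rangle\le(\omega-1)\|w\|^2$. The function $y(\tau)=e^{(\mathcal A-\omega)\tau}w(0)$ satisfies $\|y(\tau)\|\le e^{-\tau}\|w(0)\|$. Moreover,
$$(w-y)'=\mathcal A(w-y)+\omega y+g,\qquad(w-y)(0)=0 .$$
The semigroup of $\mathcal A$ is analytic, so the resolvent bound makes it exponentially stable. Let $\|\cdot\|_T$ be the norm of $L^2(0,T;H^m)$. Plancherel's theorem, applied to the forcing cut off at time $T$, and (7) give
$$\|w-y\|_T\le\Gamma\omega\|w(0)\|+\tfrac12\|w\|_T .$$
Thus $\|w\|_T\le4\Gamma\omega\|w(0)\|$. The energy identity now yields
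$$\|w(T)\|^2\le\|w(0)\|^2+2\omega\|w\|_T^2\le33\,\Gamma^2\omega^3\|w(0)\|^2 .$$
Returning to $z$ costs the factor $|\Theta||\Theta^{-1}|\le C\gamma^{m-1}$. ∎

We now pass to modes. Let $w^{(n)}=\operatorname{col}\{\langle w_i,\varphi_n\rangle\}_{i=1}^m$ and
$$\xi_n=\lambda_n/\gamma,\qquad n_0=\mathcal N(3\gamma/\underline d),\qquad A_n=\tfrac\delta\gamma I-\xi_nD+J .$$
The operator $\mathcal A_0$ acts on $w^{(n)}$ as $A_n$. For $n>n_0$, the symmetric part of $A_n$ is at most $2-\underline d\xi_n\le-\underline d\xi_n/3$. Therefore
$$|(s-A_n)^{-1}|\le\frac3{\underline d\,\xi_n}\le1,\qquad\operatorname{Re}s\ge0,\quad n>n_0. \tag{8}$$
For the remaining modes, set
$$K(\xi)=-e_m^\top(2I-\xi D+J)^m,\qquad\mathcal K_0w=\sum_{n\le n_0}K(\xi_n)w^{(n)}\varphi_n. \tag{9}$$

The controllability matrix of $(-\xi D+J,B)$ is upper triangular with unit diagonal. By Ackermann's formula, $A_n+BK(\xi_n)$ has the single eigenvalue $\delta/\gamma-2\le-1$. Its nilpotent part is bounded uniformly, because $0\le\xi_n\le3/\underline d$.

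Together with (8), this gives a constant $\Gamma_0\ge1$, depending only on $m$ and $D$, such that $R_0(s)=(s-\mathcal A_0-B\mathcal K_0)^{-1}$ satisfies
$$\|\mathcal K_0\|\le\Gamma_0,\qquad\|R_0(s)\|\le\Gamma_0,\qquad\|R_0(s)y\|\le\Gamma_0\gamma\|A^{-1}y\| \tag{10}$$
for $\operatorname{Re}s\ge0$ and $y\in H^m$. Note that the number of controlled modes grows with $\gamma$. The feasibility proof in [7] fixes this number before increasing the gain.

The range of $\mathcal K_0$ need not lie in $U$. To measure how well $U$ can replace it, define
$$\mu(U)=\inf\{\|A\psi\|:\ \psi\in\operatorname{Dom}A,\ \psi\perp U,\ \|\psi\|=1\}.$$
The span of $\varphi_1,\dots,\varphi_{N+1}$ contains a unit vector orthogonal to $U$. Hence
$$\mu(U)\le\lambda_{N+1}, \tag{11}$$
with equality when $b_j=\varphi_j$.

For $v\in H$, let $\Pi v$ be the element of $U$ that minimizes $\|A^{-1}(v-\Pi v)\|$. The map $\Pi$ is bounded and linear. The residual $h=A^{-1}(v-\Pi v)$ is orthogonal to $A^{-1}U$, so $\psi=A^{-1}h$ is orthogonal to $U$. Consequently $\|h\|^2=\langle\psi,v\rangle\le\|h\|\|v\|/\mu(U)$, that is,
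$$\|A^{-1}(I-\Pi)\|\le1/\mu(U). \tag{12}$$
We can now state the stabilization result.

**Theorem 1.** *Let Assumptions 1–3 hold. There is $C_1$, independent of $\ell\ge1$, $\delta>0$ and $U$, with the following properties.*

*(i) If $\mu(U)\ge C_1(\ell+\delta)$, then (5), with $\mathcal K=\Pi\mathcal K_0$ and $\gamma=\max\{\delta,\bar q,4\Gamma_0\bar\ell\}$, solves Problem 1. For all $f\in\mathcal F_\ell$,*
$$M\le C(1+\|\Pi\|)^{3/2}(\ell+\delta)^{m-1}.$$
*When $b_j=\varphi_j$, one has $\|\Pi\|\le1$.*

*(ii) If $d_1\mu(U)+|Q|<\ell$, there are $f\in\mathcal F_\ell^\circ$ and $z^0$ for which no input makes $z(t)$ tend to zero.*

*Consequently, a sequence $(U_k)$ of finite-dimensional actuator spaces contains, for every $\ell$ and $\delta$, a space with which Problem 1 is solvable if and only if $\sup_k\mu(U_k)=\infty$.*

*Proof.* (i) Since $\gamma\le C(\ell+\delta)$, we can choose $C_1$ so that $\mu(U)\ge2\Gamma_0^2\gamma$. Put $\mathcal E=B(\Pi-I)\mathcal K_0$. By (10) and (12), $\|R_0(s)\mathcal E\|\le1/2$ for $\operatorname{Re}s\ge0$. Hence
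$$(s-\mathcal A_0-B\mathcal K)^{-1}=(I-R_0(s)\mathcal E)^{-1}R_0(s)$$
exists and has norm at most $2\Gamma_0$. Apply Lemma 1 with $\Gamma=2\Gamma_0$. When $b_j=\varphi_j$, the map $\Pi$ is the orthogonal projection onto $U$.

(ii) Take a unit vector $\psi\perp U$ with $d_1\|A\psi\|+|Q|\le\ell$, and put
$$f(z)=\Big(d_1\langle z_1,A\psi\rangle-\sum_jq_{1,j}\langle z_j,\psi\rangle\Big)B\psi .$$
Then $f\in\mathcal F_\ell^\circ$, and $\frac d{dt}\langle z_1,\psi\rangle=0$ for every input. Take $z^0=B\psi$.

The last assertion follows from (i) and (ii). ∎

**Remark 2.** Let $P_N$ be the orthogonal projection onto the first $N$ modes. Assumption 3 of [7] provides, for each $v\in P_NH$, some $b\in U$ with $P_Nb=v$ and $\|b-v\|^2\le\eta\lambda_{N+1}^\beta\|v\|^2$, where $\beta<1$. For $\psi\perp U$, take $v=P_N\psi$. Then $\langle\psi,b\rangle=0$ gives $\|P_N\psi\|^2\le\eta\lambda_{N+1}^\beta\|(I-P_N)\psi\|^2$, and so
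$$\mu(U)\ge\lambda_{N+1}(1+\eta\lambda_{N+1}^\beta)^{-1/2}\to\infty .$$
Thus Theorem 1 covers all shape functions admitted in [7].

It also covers the indicators of $N$ equal subintervals of $(0,L)$. Indeed, for $\psi\perp U$ the Poincaré–Wirtinger inequality gives $(\pi N/L)^2\|\psi\|^2\le\|\psi'\|^2\le C\|A\psi\|\|\psi\|$. Hence $\mu(U)\ge cN^2$.

## IV. The minimal number of actuators

The constant in our result is the maximum of a Green potential of the right half-plane. Define
$$V_p(x)=\int_0^1\log\left|\frac{x+1-\xi}{x-1+\xi}\right|d(\xi^{p/2}),\qquad\kappa_p=\sup_{x>0}V_p(x),\qquad\mathcal C=c_\Omega\,\kappa_p\sum_{i=1}^md_i^{-p/2}. \tag{13}$$
Each $V_p$ decreases for $x\ge1$. For $0<x<1$, with $\alpha=\sqrt{1+x}$ and $\beta=\sqrt{1-x}$, integration gives
$$V_1=\alpha\log\frac{\alpha+1}{\alpha-1}-\beta\log\frac{1+\beta}{1-\beta},\qquad V_1'=\frac1{2\alpha}\log\frac{\alpha+1}{\alpha-1}+\frac1{2\beta}\log\frac{1+\beta}{1-\beta}>0,$$
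$$V_2=\log\frac{1+x}{1-x}+x\log\frac{1-x^2}{x^2},\qquad V_2'=\log\frac{1-x^2}{x^2}.$$
Therefore
$$\kappa_1=V_1(1)=2\sqrt2\log(1+\sqrt2),\qquad\kappa_2=V_2(2^{-1/2})=2\log(1+\sqrt2).$$
In every dimension, $0<\kappa_p\le p\kappa_1$.

From now on $\Lambda=\log(\delta/\ell)$ is large and $\gamma=\delta$. Limits are taken as $\Lambda\to\infty$, uniformly in $\ell\ge1$. Note that $\delta\ge e^\Lambda$. The eigenvalues of $A_n$ are
$$a_{n,i}=1-d_i\xi_n .$$
If $h$ is continuous, has bounded variation and vanishes for $\xi\ge1/\underline d$, then (3) and integration by parts give
$$\Big|\sum_{n\ge1}h(\xi_n)-c_\Omega\delta^{p/2}\int_0^\infty h\,d(\xi^{p/2})\Big|\le C\delta^{p/2-\nu}\operatorname{Var}h. \tag{14}$$

By (7), the scaled perturbation has size $O(e^{-\Lambda})$, so Lemma 1 tolerates a resolvent almost as large as $e^\Lambda$. We use this margin to let each actuator serve many modes.

**Lemma 2.** *For each $\varepsilon\in(0,1)$ and all large $\Lambda$, Problem 1 has a solution with $N\le(1+\varepsilon+o(1))\,\mathcal C\delta^{p/2}/\Lambda$ and $M\le C\delta^{m-1}(\delta/\ell)^{5/2}$.*

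*Proof. Step 1: grouping the modes.* Put
$$\rho=\Lambda^{-3},\qquad N_0=\big\lceil(1+\varepsilon)\,\mathcal C\delta^{p/2}/\Lambda\big\rceil,$$
and split $\mathbb N$ into blocks of $N_0$ consecutive indices. Call distinct $n,n'\le n_0$ *adjacent* if they lie in the same block, or if $|a_{n,i}-a_{n',j}|\le2\rho$ for some $i,j$.

For fixed $n$, the second condition confines $\xi_{n'}$ to $m^2$ subintervals of $[0,3/\underline d]$, each of length at most $4\rho/\underline d$. By (3), the number of such $n'$ is at most
$$C\delta^{p/2}(\rho^{1/2}+\delta^{-\nu})=o(N_0).$$
Greedy coloring therefore splits $\{1,\dots,n_0\}$ into at most $(1+o(1))N_0$ groups, none of which contains an adjacent pair. A group $\mathcal G$ meets each block at most once, so its size $k$ satisfies $k\le n_0/N_0+1\le C\Lambda$. We assign to it the single shape function $b_{\mathcal G}=\sum_{n\in\mathcal G}\varphi_n$.

*Step 2: a potential estimate.* Fix a group and let
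$$\Psi(s)=\prod_{n\in\mathcal G}\prod_{i=1}^m\frac{s+|a_{n,i}|+\rho^2}{s-a_{n,i}} .$$
Suppose that $s$ is at distance at least $\rho$ from all these $a_{n,i}$, and put $x=\operatorname{Re}s$. Define
$$h_x(a)=\min\Big\{\log\frac3\rho,\ \log\Big|\frac{x+a}{x-a}\Big|\Big\}\quad\text{if }x,a>0,$$
and $h_x(a)=0$ otherwise.

The factor of $\Psi$ belonging to $a=a_{n,i}$ has modulus at most $\big|s+|a|\big|/|s-a|+\rho$. This ratio is at most $1$ unless $x,a>0$. In that case it is bounded both by $|x+a|/|x-a|$ and by $1+2/\rho$, since $a\le1$. So the factor is at most $(1+\rho)e^{h_x(a)}$.

The function $h_x$ is continuous and unimodal. Hence $h(\xi)=\sum_ih_x(1-d_i\xi)\ge0$ satisfies
$$\operatorname{Var}h\le2m\log(3/\rho),\qquad c_\Omega\int_0^\infty h\,d(\xi^{p/2})\le\mathcal C,$$
where the second bound comes from (13). Each value $h(\xi_n)$ is at most the mean over its block plus the oscillation over that block. Using (14), we obtain
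$$\sum_{n\in\mathcal G}h(\xi_n)\le\frac1{N_0}\sum_{n\ge1}h(\xi_n)+\operatorname{Var}h\le\frac\Lambda{1+\varepsilon}+C\log\Lambda .$$
Since $(1+\rho)^{mk}$ is bounded,
$$|\Psi(s)|\le\Lambda^Ce^{\Lambda/(1+\varepsilon)}. \tag{15}$$

*Step 3: the gains.* For $n\in\mathcal G$, let $\mathcal D_n$ be the union of the closed discs of radius $\rho$ about $a_{n,1},\dots,a_{n,m}$. By Step 1 these sets are pairwise disjoint, and (15) holds on their boundaries. With $\chi_n(\sigma)=\det(\sigma-A_n)$, define
$$K_n=-\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D_n}\Psi(\sigma)\chi_n(\sigma)\,e_m^\top(\sigma-A_n)^{-1}d\sigma .$$
This row vector is real by symmetry. The adjugate $\chi_n(\sigma)(\sigma-A_n)^{-1}$ is uniformly bounded on the contour, so $|K_n|\le\Lambda^Ce^{\Lambda/(1+\varepsilon)}$.

The function $\Psi\chi_n$ is holomorphic near $\mathcal D_n$, and $e_m^\top(\sigma-A_n)^{-1}B=1/\chi_n(\sigma)$. The resolvent identity therefore gives, for $s\notin\mathcal D_n$,
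$$-K_n(s-A_n)^{-1}B=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D_n}\frac{\Psi(\sigma)}{s-\sigma}\,d\sigma .$$
The right side is the sum of the principal parts of $\Psi$ at its poles in $\mathcal D_n$. Since $\Psi(\infty)=1$,
$$1-\sum_{n\in\mathcal G}K_n(s-A_n)^{-1}B=\Psi(s). \tag{16}$$
We take
$$\mathcal Kw=\sum_{\mathcal G}b_{\mathcal G}\sum_{n\in\mathcal G}K_nw^{(n)} .$$

*Step 4: the resolvent.* The operator $\mathcal A_0+B\mathcal K$ is the orthogonal sum of the matrices $A_n$, $n>n_0$, and of one matrix $\mathsf A+\mathsf b\mathsf K$ for each group. Here $\mathsf A=\operatorname{diag}\{A_n\}_{n\in\mathcal G}$, $\mathsf b=\operatorname{col}\{B,\dots,B\}$ and $\mathsf K=(K_n)_{n\in\mathcal G}$.

By (16), $\det(s-\mathsf A-\mathsf b\mathsf K)=\Psi(s)\det(s-\mathsf A)$. So the eigenvalues of $\mathsf A+\mathsf b\mathsf K$ are $-|a_{n,i}|-\rho^2$. With $R=(s-\mathsf A)^{-1}$,
$$(s-\mathsf A-\mathsf b\mathsf K)^{-1}=R+\frac{R\,\mathsf b\mathsf K R}{\Psi(s)}. \tag{17}$$

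Choose $x_0\in[-\rho^2/2,0]$ at distance at least $\rho^2/(8mk)$ from the $mk$ numbers $a_{n,i}$ of the group. On the line $\operatorname{Re}s=x_0$ we have $|R|\le\Lambda^C$, because each $A_n$ is bidiagonal of size $m$. We also have $|\Psi|\ge1$ there, because $|x_0-a|\le x_0+|a|+\rho^2$ for real $a$.

The left side of (17) is holomorphic for $\operatorname{Re}s>-\rho^2$ and vanishes at infinity. By the maximum principle and (8), the closed-loop resolvent is bounded on $\operatorname{Re}s\ge0$ by some $\Gamma=\Lambda^Ce^{\Lambda/(1+\varepsilon)}$. Enlarging $C$, we also have $\|\mathcal K\|\le\Gamma$. Finally, $\Gamma\bar\ell/\delta\le C\Gamma e^{-\Lambda}\to0$. Lemma 1 applies and gives the stated bound on $M$. ∎

The matching lower bound uses an interpolation inequality. It is essential that its constant does not depend on the size of the matrix.

**Lemma 3.** *Let $0<r_0\le r<1$ and $\Gamma\ge1$. Let $T(\zeta)$ be an $n_0\times n_0$ matrix function, holomorphic near the closed unit disc, with $|T|\le\Gamma$ on that disc. Suppose that its columns lie in a fixed subspace of dimension at most $N$. Suppose also that row $n$ of $I-T$ is divisible by $\prod_{i=1}^{m_n}(\zeta-\zeta_{n,i})$, where $0\le m_n\le m$ and $r_0\le|\zeta_{n,i}|\le r$. Then*
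$$\sum_{n,i}\log\frac1{|\zeta_{n,i}|}\le N\log(C\Gamma),\qquad C=C(m,r_0,r)\ge1 .$$

*Proof.* For $m_n\ge1$, let $Z_n$ be the companion matrix of the $n$th polynomial, normalized by $Z_n^je_1=e_{j+1}$ for $j<m_n$. Put $Z=\operatorname{diag}\{Z_n\}$ and $Ev=\operatorname{col}\{v_ne_1\}$, omitting the indices with $m_n=0$. The blocks lie in compact sets of invertible matrices with spectral radius at most $r$. Hence $|Z^{-1}|\le C$ and $\sum_j|Z^j|^2\le C$.

Let $P$ be the orthogonal projection onto the given subspace, and define
$$W=\sum_{j\ge0}Z^jEPE^*Z^{*j}\preceq CI .$$
Write $T=\sum_jT_j\zeta^j$. Then $T_j=PT_j$, and $\sum_j|T_jv|^2\le\Gamma^2|v|^2$ by Parseval's identity.

By divisibility, each entry of row $n$ of $I-T$ vanishes when evaluated at the matrix $Z_n$. This says that $\sum_jZ^jET_j=E$. By the Cauchy–Schwarz inequality,
$$|\langle Ev,y\rangle|=\Big|\sum_j\langle T_jv,PE^*Z^{*j}y\rangle\Big|\le\Gamma|v|\langle Wy,y\rangle^{1/2}.$$
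Thus $EE^*\preceq\Gamma^2W$. Since $Z^jWZ^{*j}\preceq W$,
$$I\preceq\sum_{j<m}Z^jEE^*Z^{*j}\preceq m\Gamma^2W .$$

The matrix $Y=W^{-1/2}ZW^{1/2}$ therefore satisfies $|Y^{-1}|\le C\Gamma$. Moreover,
$$I-YY^*=W^{-1/2}EPE^*W^{-1/2}$$
has rank at most $N$. So at most $N$ singular values of $Y$ differ from $1$, and each is at least $(C\Gamma)^{-1}$. It follows that $\prod|\zeta_{n,i}|=|\det Y|\ge(C\Gamma)^{-N}$. ∎

**Lemma 4.** *$N_\circ(\ell,\delta)\ge(1-o(1))\,\mathcal C\delta^{p/2}/\Lambda$.*

*Proof.* Suppose that $\sum_{j=1}^Nb_ju_j=\mathcal Lz$ achieves (4) for every $f\in\mathcal F_\ell^\circ$. The choice $f=0$ shows that
$$G(s)=(s+DA-Q-B\mathcal L)^{-1}B$$
is holomorphic for $\operatorname{Re}s>-\delta$. We use the variable $\sigma=1+s/\delta$, which ranges over the right half-plane.

*Step 1: a bound on $G$.* For real unit vectors $v\in H$ and $y\in H^m$, put $\eta(s)=\ell\langle G(s)v,y\rangle$. Suppose that $\eta(s)$ is real and $|\eta(s)|\ge1$ for some $s$ with $\operatorname{Re}s>-\delta$. Then the map
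$$f(z)=\frac\ell{\eta(s)}\langle z,y\rangle Bv$$
belongs to $\mathcal F_\ell^\circ$. The real and imaginary parts of $e^{st}G(s)v\neq0$ solve the corresponding closed-loop system, which contradicts (4).

Thus $\eta$ omits the values $\pm1$. Also $|\eta|<1$ at $\sigma=1$, where $\eta$ is real. By Schottky's theorem, holomorphic functions on a half-plane that omit $\pm1$ and have modulus at most $1$ at a fixed point are uniformly bounded on compact subsets. So for every compact subset $\mathcal X$ of the right half-plane,
$$\|G(s)\|\le C_{\mathcal X}/\ell,\qquad\sigma\in\mathcal X, \tag{18}$$
where $C_{\mathcal X}$ depends only on $\mathcal X$.

*Step 2: interpolation conditions.* Identify the span of the first $n_0$ modes with $\mathbb C^{n_0}$, and put
$$T(s)=-P_{n_0}\mathcal LG(s)P_{n_0}.$$
Its columns lie in $P_{n_0}U$, which has dimension at most $N$. For $v\in\mathbb C^{n_0}$, $X=G(s)v$ and $n\le n_0$,
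$$(s+\lambda_nD-Q)X^{(n)}=B\,[(I-T(s))v]_n. \tag{19}$$
Since $\lambda_n\le3\delta/\underline d$, (18) and (19) give $|T|\le C_{\mathcal X}'e^\Lambda$ for $\sigma\in\mathcal X$. Cramer's rule applied to (19) gives
$$\det(s+\lambda_nD-Q)\;e_m^\top X^{(n)}=\Big(\prod_iq_{i+1,i}\Big)[(I-T(s))v]_n .$$
By Assumption 1, row $n$ of $I-T$ is divisible by this determinant. By Gershgorin's theorem, the zeros of the determinant, counted with multiplicity and written in the variable $\sigma$, can be numbered so that
$$\sigma_{n,i}=1-d_i\xi_n+O(1/\delta), \tag{20}$$
uniformly in $n$.

*Step 3: counting.* Fix $r\in(0,1)$ and $\sigma_0=x+\mathrm i\beta$ with $x,\beta>0$. In this step constants may depend on $r$ and $\sigma_0$. Put
$$\zeta(\sigma)=\frac1r\,\frac{\sigma-\sigma_0}{\sigma+\bar\sigma_0},\qquad F(\sigma)=\max\Big\{0,\log\frac r{|\zeta(\sigma)|}\Big\}.$$
The disc $|\zeta|\le1$ corresponds to a compact subset $\mathcal X$ of the right half-plane. By (20), for large $\delta$ all $\sigma_{n,i}$ lie in the strip $|\operatorname{Im}\sigma|\le\beta/2$. On this strip $|\zeta|$ has a positive lower bound and $F$ is Lipschitz. Also $F=0$ for $\operatorname{Re}\sigma\le0$.

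Apply Lemma 3 to the zeros with $|\zeta|\le r$. This yields
$$\sum_{n\le n_0}\sum_iF(\sigma_{n,i})\le N(\Lambda+C).$$
By (20) and (14), the left side equals
$$\delta^{p/2}\Big(c_\Omega\sum_id_i^{-p/2}\int_0^1F(1-\xi)\,d(\xi^{p/2})+o(1)\Big).$$
Hence the leading term in the bracket is a lower bound for $\liminf N_\circ\Lambda/\delta^{p/2}$. For $a>0$, as $r\uparrow1$,
$$F(a)\uparrow\frac12\log\Big(1+\frac{4xa}{(x-a)^2+\beta^2}\Big).$$
Now let $\beta\downarrow0$. By monotone convergence the integral tends to $V_p(x)$. Taking the supremum over $x$ completes the proof. ∎

Combining the two bounds gives our main result.

**Theorem 2.** *Let Assumptions 1–3 hold. Let $N_*$ and $N_\circ$ be the least numbers of actuators, with freely chosen shape functions, for which one static linear feedback achieves the rate $\delta$ on the classes $\mathcal F_\ell$ and $\mathcal F_\ell^\circ$, respectively.*

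*(i) As $\delta/\ell\to\infty$, uniformly in $\ell\ge1$,*
$$N_*(\ell,\delta)\sim N_\circ(\ell,\delta)\sim c_\Omega\,\kappa_p\sum_{i=1}^md_i^{-p/2}\;\frac{\delta^{p/2}}{\log(\delta/\ell)},$$
*where $\kappa_p$ is given by (13). In particular, $\kappa_1=2\sqrt2\log(1+\sqrt2)$ and $\kappa_2=2\log(1+\sqrt2)$.*

*(ii) There are $c,C>0$ such that, for all $\ell\ge1$ and $\delta>0$ with $\ell+\delta\ge C$,*
$$c\,\frac{(\ell+\delta)^{p/2}}{\log(2+\delta/\ell)}\le N_\circ(\ell,\delta)\le N_*(\ell,\delta)\le C\,\frac{(\ell+\delta)^{p/2}}{\log(2+\delta/\ell)} .$$

*Proof.* Part (i) follows from Lemma 2, in which $\varepsilon$ is arbitrary, Lemma 4 and $N_\circ\le N_*$. It implies (ii) for $\delta/\ell\ge R_1$, with some fixed $R_1$.

Now let $\delta/\ell\le R_1$, so that the logarithm lies between two positive constants. Theorem 1(i) with $b_j=\varphi_j$ gives
$$N_*\le\mathcal N(C_1(\ell+\delta))\le C(\ell+\delta)^{p/2}.$$
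Theorem 1(ii) and (11) give $\lambda_{N_\circ+1}\ge(\ell-|Q|)/d_1$. Since $\ell\ge(\ell+\delta)/(1+R_1)$, estimate (3) yields $N_\circ\ge c(\ell+\delta)^{p/2}$ for large $\ell+\delta$. ∎

**Remark 3.** Theorem 2 holds for every class between $\mathcal F_\ell^\circ$ and $\mathcal F_\ell$. This includes the $L^2$-Lipschitz class with $f_2=f_3=0$ of [7]. If only pointwise reactions are admitted, the upper bounds remain valid, but we do not claim the lower bounds. The shape functions of Lemma 2 depend on $\ell$ and $\delta$ and are not localized. On an interval, the indicators of Remark 2 attain the optimal order when $\delta/\ell$ is bounded.

## V. Numerical example

We take the data of [7]: $\Omega=(0,1)$, Dirichlet conditions, $D=\operatorname{diag}\{2,2.5,3\}$, $q_{2,1}=q_{3,2}=1$ and $Q_1=0$. All three nonlinearities may now have Lipschitz constant $\ell$. The numbers below come from the formulas above, without simulation.

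Let $b_n=\varphi_n$ and $k_i=2-d_i\pi^2n^2/\gamma$. For $n\le\sqrt{1.5\gamma}/\pi$, the law (5), (9) reads
$$u_n=-\gamma(k_1+k_2+k_3)z_1^{(n)}-\gamma^2(k_2^2+k_2k_3+k_3^2)z_2^{(n)}-\gamma^3k_3^3z_3^{(n)} .$$
The matrix
$$S=\begin{pmatrix}1&k_2+k_3&k_3^2\\0&1&k_3\\0&0&1\end{pmatrix}$$
conjugates $A_n+BK(\xi_n)$ to $J-(2-\delta/\gamma)I$, whose resolvent has norm at most $3$ for $\operatorname{Re}s\ge0$. For $0\le\xi_n\le1.5$, the squared Frobenius norms of $S$ and $S^{-1}$ are at most $66.4$ and $46.5$. So Lemma 1 applies with $\Gamma=167$ and $\gamma=\max\{\delta,580\ell\}$. Together with Theorem 1(ii), this gives
$$0.225\sqrt{\ell-1}-1\le N_*(\ell,\delta)\le9.39\sqrt\ell,\qquad0<\delta\le580\ell .$$
We have not optimized these two constants.

As $\delta/\ell\to\infty$, Theorem 2 gives $N_*\sim\mathcal C\sqrt\delta/\log(\delta/\ell)$ with $\mathcal C\approx1.521$. A design with one actuator per slow mode needs at least about $0.225\sqrt\delta$ actuators. The ratio is asymptotic to approximately $6.76/\log(\delta/\ell)$, which tends to zero, although slowly.

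## VI. Conclusion

A static linear feedback acting on the first equation stabilizes the cascade (1) globally at any rate, for unknown triangular nonlinearities with any given Lipschitz bound. For the $L^2$-Lipschitz class with $\ell\ge1$, we determined the order of the least number of actuators for large $\ell+\delta$, and its exact leading constant as $\delta/\ell\to\infty$. We leave open the leading constant for bounded $\delta/\ell$, and the least number of actuators when the reactions are known to be pointwise.

## References

[1] R. Katz and E. Fridman, "Global stabilization of a 1D semilinear heat equation via modal decomposition and direct Lyapunov approach," *Automatica*, vol. 149, 110809, 2023.

[2] A. Azouani and E. S. Titi, "Feedback control of nonlinear dissipative systems by finite determining parameters: a reaction-diffusion paradigm," *Evol. Equ. Control Theory*, vol. 3, 2014.

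[3] S. S. Rodrigues, "Semiglobal exponential stabilization of nonautonomous semilinear parabolic-like systems," arXiv:1903.07667.

[4] K. Kunisch, S. S. Rodrigues and D. Walter, "Learning an optimal feedback operator semiglobally stabilizing semilinear parabolic equations," arXiv:2103.10482.

[5] F. Ammar-Khodja, A. Benabdallah, M. González-Burgos and L. de Teresa, "Recent results on the controllability of linear coupled parabolic problems: a survey," *Math. Control Relat. Fields*, vol. 1, 2011.

[6] C. Kitsos and E. Fridman, "Stabilization of underactuated linear coupled reaction-diffusion PDEs via distributed or boundary actuation," *IEEE Trans. Autom. Control*, vol. 69, pp. 4183–4198, 2024.

[7] C. Kitsos, R. Katz and E. Fridman, "Internal stabilization of three interconnected semilinear reaction-diffusion PDEs with one actuated state," arXiv:2304.01548, 2023.

[8] H. K. Khalil, *High-Gain Observers in Nonlinear Feedback Control*. SIAM, 2017.

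[9] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[10] F. Pasqualetti, S. Zampieri and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, pp. 40–52, 2014.

[11] A. Olshevsky, "Eigenvalue clustering, control energy, and logarithmic capacity," *Systems Control Lett.*, vol. 96, pp. 45–50, 2016.

[12] Yu. Safarov and D. Vassiliev, *The Asymptotic Distribution of Eigenvalues of Partial Differential Operators*. AMS, 1997.
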